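\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-Correcting Bayesian Inference from Echo Experiments\\ via Rejection Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a rejection filter can remain stable for all time without restarts. We treat regular echo experiments: two-outcome experiments with a known background rate, whose likelihood is a smooth, even function of the rescaled difference between a $d$-dimensional parameter and a guess, with a nondegenerate minimum at zero. With suitably short evolution times, an isotropic filter needs $O(d)$ stored numbers and $O(d^2)$ samples per update. From any initial Gaussian, its mean square error decays exponentially to $O(d^2\nu)$, where $\nu$ is a known bound on the drift. It learns a static parameter to accuracy $\epsilon$, at fixed confidence, in evolution time $O(d^2/\epsilon)$ plus a start-up cost. For a Gaussian-shaped echo and $d\ge3$, these scalings are optimal among all methods, whatever their memory. The filter need not know the shape of the likelihood. Given a cancelling control field, it therefore tracks any qubit Hamiltonian of bounded locality without simulating it. In contrast, we show that the originally proposed filter for a static frequency, run without restarts, converges to a wrong value with probability one.
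\end{abstract}

\section{Introduction}

Gaussian filters are the natural choice when Bayesian inference has to run on the hardware that controls an experiment. The rejection filter of Wiebe, Granade, Kapoor and Svore~\cite{WGKS} is an especially frugal example. It samples from a Gaussian prior, accepts each sample with probability equal to its likelihood, and keeps only the first two moments of the accepted samples. These moments then determine the next experiment. The method underlies a phase estimation algorithm~\cite{WG} that has been run in the laboratory~\cite{Paesani}.

The difficulty with such a filter is that it acts on its own mistakes. If it underestimates its variance, then it chooses experiments that are too fine to locate the true parameter, and these may shrink the variance further. The error analysis in~\cite{WGKS} controls a single update, points out this danger and relies on restarts to avoid it. Later versions add consistency checks and backtracking~\cite{WG,GW}. The asymptotic theory of Gaussian online inference~\cite{Opper,LCC,LCKC} does not settle the matter, because it does not treat experiments that sharpen as the variance falls. The effect of Monte Carlo moments over many updates is a further known gap~\cite{Erol}.

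We show that moment matching repairs these mistakes by itself, provided that the experiments are well chosen. For a class of echo experiments in any dimension, we prove that an isotropic rejection filter with a fixed number of samples per update forgets an arbitrary initial error, tracks a drifting parameter indefinitely and attains Heisenberg scaling. We also prove matching lower bounds for one member of the class. To our knowledge, this is the first global stability theorem for a moment-matching filter that rescales its own experiments. The choice of experiments is essential: we prove that the design in~\cite{WGKS} fails almost surely for a static frequency.

Our guarantee survives the use of an approximate likelihood. This matters for Bayesian Hamiltonian learning, where the likelihood is ordinarily evaluated by a quantum simulator~\cite{WGFC}. Heisenberg scaling is already known for staged algorithms that estimate static phases~\cite{KLY} and static local Hamiltonians~\cite{HTFS,DOS,BLMT}, and richer measurements can improve on our dependence on $d$. What we add is that a single, unchanging Bayesian update achieves this scaling from one bit per experiment, while also following drift and recovering from any loss of the true value.

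\section{Self-Correcting Rejection Filtering}

We first describe the experiments. The unknown parameter is $x\in\R^d$. An \emph{echo experiment} is specified by a guess $x_-\in\R^d$ and an evolution time $t>0$. It returns $E\in\{0,1\}$ with
\begin{equation}
P(1\mid x;x_-,t)=f\big(t(x-x_-)\big).
\end{equation}
We call the outcome $1$ a \emph{click}. We write $|\cdot|$ for the Euclidean norm, and $s$ always denotes a uniform random variable on $[1/2,1]$.

Let $K\ge2$ and let $Q$ be a symmetric matrix with $I/K\preceq Q\preceq I$. We say that $f$ is \emph{$K$-regular with curvature $Q$} if it is even and twice continuously differentiable and, for all $y$,
\begin{align}
&1/K\le f(0)\le f(y)\le 1-1/K,\label{R1}\\
&\|\nabla^2f(y)-2Q\|_{\rm op}\le K\min(|y|,1),\label{R2}\\
&\Ex_s f(sy)\ge f(0)+\min(|y|^2,1)/K.\label{R3}
\end{align}
The last condition involves only an average over evolution times, so strongly multimodal likelihoods are allowed. For instance, the frequency estimation likelihood $(1-\chi\cos y)/2$ with visibility $0<\chi<1$ is regular after a change in the unit of time. Perfect visibility reduces to this case if we flip each outcome with probability $1/4$. Another example, which has curvature $I$ and an absolute constant $K$ in every dimension, is the \emph{Gaussian echo}
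\begin{equation}
f_G(y)=\tfrac34-\tfrac12e^{-2|y|^2}.
\end{equation}

The filter uses a model $\tilde f$ that may differ from $f$. We assume throughout this section that
\begin{equation}\label{standing}
\text{$f$ and $\tilde f$ are $K$-regular,\quad $\tilde f$ has curvature $I$,\quad and }\tilde f(0)=f(0).
\end{equation}

\begin{algorithm}[t]
\caption{One round of the isotropic rejection filter}\label{alg}
\begin{algorithmic}
\Require Mean $\mu$, variance $\sigma^2$, attempts $m$, time constant $c$, diffusion $\eta\ge0$, model $\tilde f$.
\State $\sigma^2\gets\sigma^2+\eta$
\State $x_-\sim\NN(\mu,\sigma^2I)$,\quad $s\sim\operatorname{Uniform}(1/2,1)$,\quad $t\gets cs/(\sigma\sqrt d)$
\State Perform the experiment $(x_-,t)$ and record $E$.
\State $(M,S,N_a)\gets0$
\For{$i=1,\dots,m$}
  \State $y\sim\NN(\mu,\sigma^2I)$,\quad $E'\sim\operatorname{Bernoulli}\big(\tilde f(t(y-x_-))\big)$
  \If{$E'=E$}
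    \State $(M,S,N_a)\gets(M+y,\ S+|y|^2,\ N_a+1)$
  \EndIf
\EndFor
\If{$N_a\ge10$}
  \State $\mu\gets M/N_a$,\quad $\sigma^2\gets(S-N_a|\mu|^2)/(d(N_a-1))$
\EndIf
\State\Return $(\mu,\sigma^2)$
\end{algorithmic}
\end{algorithm}

The filter is given in Algorithm~\ref{alg}. It departs from~\cite{WGKS} in three ways. It keeps only the trace of the covariance matrix, so it stores $O(d)$ real numbers (we assume exact arithmetic). It shortens the evolution time by a random factor $cs$. Finally, it skips an update when fewer than ten samples are accepted, and has no recovery factor.

The parameter may move between rounds. In round $k$ it equals $x_k=x_{k-1}+\Delta_k$, where $\Delta_k$ may depend on all earlier rounds and satisfies
\begin{equation}\label{drift}
\Ex\big[|\Delta_k|^4\mid\text{past}\big]\le\nu^2,\qquad
\big|\Ex[\Delta_k\mid\text{past}]\big|\le\sqrt\nu/d .
\end{equation}
This includes Gaussian random walks. It also includes adversarial motion with $|\Delta_k|\le b$, for which we take $\nu=d^2b^2$. Let $(\mu_k,\sigma_k^2)$ be the output of round $k$, and put $X_0=|x_0-\mu_0|^2$.

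\begin{theorem}\label{thm:main}
For every $K$ there is $c_0>0$ with the following property. For each $c\in(0,c_0]$ there is a constant $A$, depending only on $K$ and $c$, such that if \eqref{standing} and \eqref{drift} hold, $m\ge d^2/c^5$ and $\eta=\nu/d$, then
\[
\Ex|x_k-\mu_k|^2\le e^{-k/(Ad^2)}\left(X_0+3\sigma_0^2+\frac{X_0^2}{d^2\sigma_0^2}\right)+Ad^2\nu
\]
for all $d\ge1$, all $k\ge0$, all $x_0,\mu_0\in\R^d$ and all $\sigma_0>0$.
\end{theorem}

We prove this in Appendix~\ref{app:proofs}. The mechanism is that a short echo places the prior near the minimum of the likelihood, where a click widens the posterior. An overconfident filter sees more clicks than it predicts, so its variance grows until it again covers the truth. Once it does, the mean moves towards $x$ and the error and variance shrink together. Since the initial state is arbitrary, the theorem also shows that the number of rounds needed to recover from a sudden jump is logarithmic in the size of the jump.

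In physical applications the total evolution time is often the scarcer resource. The filter uses it at the Heisenberg rate.

\begin{theorem}\label{thm:time}
Under the assumptions of Theorem~\ref{thm:main} with $\nu=0$, let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ there is a round, completed within total evolution time
\[
\frac A\delta\left(\frac{d^2}{\epsilon\sqrt\delta}+\frac{X_0}{\sqrt d\,\sigma_0^3}\right),
\]
such that $|x-\mu_k|\le\epsilon$ in that round and in every later round.
\end{theorem}

\subsection{Hamiltonian Learning using an Approximate Likelihood}

The freedom to choose $\tilde f\ne f$ is useful when $f$ is hard to compute. Let $H(x)=\sum_{i=1}^dx_iP_i$, where the $P_i$ are known, distinct, non-identity Pauli strings that each act on at most $\ell$ qubits. They need not commute or respect any geometry. Suppose that the field $-H(x_-)$ can be applied while the system evolves.

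An experiment prepares a maximally entangled state, evolves one half of it under $H(x)-H(x_-)$ for time $\sqrt2\,t$, and tests whether the state has changed. We flip the result with probability $1/4$. With $\tr$ denoting the normalized trace, the likelihood is
\begin{equation}\label{fH}
f_H(y)=\tfrac34-\tfrac12\big|\tr e^{-i\sqrt2H(y)}\big|^2 .
\end{equation}

\begin{corollary}\label{cor}
Theorems~\ref{thm:main} and~\ref{thm:time} hold for $f=f_H$ and $\tilde f=f_G$, with $K$ depending only on $\ell$. For fixed $\ell$, each round can thus be carried out with $O(d^3)$ arithmetic operations and random draws, whatever the number of qubits.
\end{corollary}
\begin{proof}
We have $f_H(0)=f_G(0)$, and Lemma~\ref{lem:ham} in Appendix~\ref{app:error} shows that $f_H$ is regular. Each of the $m=O(d^2)$ attempts takes $O(d)$ operations.
\end{proof}

\section{Optimality and Instability}

A method that stored the whole posterior and optimized every experiment might be expected to do much better. For the Gaussian echo it does not.

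\begin{theorem}\label{thm:lower}
Let $d\ge3$, $f=f_G$ and $x_0\sim\NN(\mu_0,\sigma_0^2I)$. Consider any adaptive, possibly randomized, choice of echo experiments and any estimator $\hat x$.
\begin{enumerate}
\item[(a)] If each $\Delta_k$ is drawn from $\NN(0,(\nu/d)I)$ independently of the past, then
\[
\Ex|x_k-\hat x_k|^2\ge\beta^kd\sigma_0^2+(1-\beta^k)(d-2)^2\nu,
\qquad \beta=\frac1{1+(d-2)^{-2}}.
\]
\item[(b)] If $x$ is static and the total evolution time never exceeds $T$, then
\[
\Pr\big(|x-\hat x|\le\epsilon\big)\le\frac{\epsilon\sqrt d}{(d-2)\sigma_0}+\frac{\epsilon T}{(d-2)^2}.
\]
\end{enumerate}
\end{theorem}

The random walk in part (a) satisfies \eqref{drift} with $2\nu$ in place of $\nu$. The decay rate $1/d^2$, the tracking error $d^2\nu$ and the time $d^2/\epsilon$ are therefore all optimal, up to constants, for this likelihood. A similar factor $d^2$ is known in noisy derivative-free optimization~\cite{Shamir}. Our proof combines the usual recursion for posterior Fisher information~\cite{TMN} with Hardy's inequality.

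We next ask whether the evolution time really has to be changed. The frequency estimation filter of~\cite{WGKS} has $d=1$, draws $x_-$ from the current Gaussian and sets $t=1/\sigma$. Its outcomes have probabilities
\begin{equation}\label{cos}
\tfrac12\big(1\pm\chi\cos(t(x-x_-))\big)
\end{equation}
with $\chi=1$. We consider the version that accepts samples with exactly these probabilities and returns their sample mean and variance. When fewer than two are accepted, so that the sample variance is undefined, it keeps $\mu$ and multiplies $\sigma^2$ by $1+r$.

\begin{theorem}\label{thm:fail}
Run this filter on a static frequency $x$, without diffusion or restarts. If $\chi\in[1/2,1]$, $m\ge100$ and $r\in[0,1]$, then for every $x$, $\mu_0$ and $\sigma_0>0$, almost surely $\sigma_k\to0$ exponentially fast and $\mu_k$ converges to a limit different from $x$.
\end{theorem}

The proof is in Appendix~\ref{app:fail}. The theorem concerns the long run, so it is compatible with the good median performance that~\cite{WGKS} reports after a hundred measurements. It shows that no fixed increase in the number of samples removes the instability.

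\section{Conclusion}

We have shown that the stability of rejection filtering turns on the design of the experiments. With the original evolution time, the filter eventually loses a static frequency. With short, randomized echoes, it corrects itself in every dimension, and for the Gaussian echo it comes within constant factors of every other method.

Several questions remain. We have not optimized the constants, and the value of $c_0$ that our proof gives is far too small to guide an experiment. It would be valuable to locate the true threshold. For $d>1$ our analysis covers only the isotropic filter, and we do not know whether the full covariance version is stable. It would also be useful to learn the background rate $f(0)$ and the drift level $\nu$ online.

\appendix

\section{Error Analysis}\label{app:error}

We first study a single round with $\eta=0$ and $x$ fixed, under assumption \eqref{standing}. The algorithm commutes with translations and dilations, so we may take $\mu=0$ and $\sigma=1$. Primes denote values after the round. Define
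\[
X=|x-\mu|^2,\qquad \rho=\frac{X}{d\sigma^2},\qquad Y=X'-X,\qquad Z=\sigma'^2-1 .
\]
The ratio $\rho$ measures overconfidence. We also put
\[
p_0=f(0),\qquad q_0=p_0(1-p_0),\qquad \gamma=\frac{4c^4\,\Ex s^4}{q_0d^2},\qquad \omega=\min\big(c(1+\sqrt\rho),1\big).
\]
In the next two lemmas and their proofs, constants depend only on $K$. In particular, they do not depend on $c$, $d$ or $x$.

\begin{lemma}\label{lem:step}
If $c$ is small enough in terms of $K$ and $m\ge d^2/c^5$, then
\begin{align}
\Ex Y&\le\gamma(d-2x^TQx)+C\gamma\omega(X+d),\label{a}\\
\Ex Z&\le\tfrac12\gamma(x^TQx-d)+C\gamma\omega(X+d),\label{b}\\
\Ex Z&\ge\gamma d\big(C^{-1}\min(\rho,c^{-2})-C\big),\label{c}\\
\|Y\|_{L^4}&\le C\sqrt\gamma\,(X+d),\qquad\|Z\|_{L^4}\le C\sqrt\gamma,\qquad\Ex(1+Z)^{-4}\le C.\label{d}
\end{align}
\end{lemma}

The first two bounds show that $X+3\sigma^2$ decreases on average when $\rho$ is moderate. The third shows that $\sigma^2$ increases when $\rho$ is large. We capture both effects with the functions
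\begin{equation}
V=X+3\sigma^2+\lambda\frac{X^2}{d^2\sigma^2},\qquad
W=X+d\sigma^2+\lambda\frac{X^2}{d\sigma^2},
\end{equation}
which satisfy $X\le V\le3W$. Potentials that penalize a mismatched step size are used in the analysis of evolution strategies~\cite{AAG}. The idea of recovering a lost signal by zooming out goes back at least to adaptive quantization~\cite{GG}.

\begin{lemma}\label{lem:contract}
There is $\lambda\in(0,1]$, depending only on $K$, such that if $c$ is small enough in terms of $K$ and $m\ge d^2/c^5$, then from every state
\[
\Ex V'\le V-\gamma_1W,\qquad\text{where }\gamma_1=\gamma/(4K).
\]
Moreover, for a constant $C_2\ge0$,
\begin{equation}\label{timeineq}
\Ex\frac{X'}{\sigma'^3}\le\frac X{\sigma^3}+\gamma d^2\,\frac{C_2-\rho}{\sigma}.
\end{equation}
\end{lemma}

The last lemma checks our assumptions for Hamiltonians. Its use of hypercontractivity together with a random evolution time follows work on Hamiltonian certification~\cite{LS}.

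\begin{lemma}\label{lem:ham}
The function $f_H$ in \eqref{fH} is $K$-regular with curvature $I$, for some $K$ depending only on $\ell$.
\end{lemma}

\section{Proofs of Theorems}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $w=x_-\sim\NN(0,I)$ and $\tau=t^2$, so that $c^2/4\le\tau d\le c^2$ and $\gamma=4\Ex\tau^2/q_0$. At fixed $s$, we say that a function of $w$ is $O(a)$ if, for each finite $p$, its $L^p$ norm is at most $a$ times a constant depending on $K$ and $p$. H\"older's inequality allows us to multiply such bounds.

\emph{Exact moments.} For $y\sim\NN(0,I)$, let
\[
F=\Ex_y\tilde f(t(y-w)),\quad g=\Ex_y\big[y\tilde f(t(y-w))\big],\quad h=\Ex_y\big[(|y|^2-d)\tilde f(t(y-w))\big].
\]
Put $q=F(1-F)\ge1/(2K)$ and $\psi=(E-F)/q$. The distribution of an accepted sample has mean $\psi g$ and second moment $d+\psi h$. With exact moments, $Y$ and $Z$ would therefore be
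\[
Y_0=-2\psi\ip gx+\psi^2|g|^2,\qquad Z_0=(\psi h-\psi^2|g|^2)/d .
\]
The true click probability is $P=f(t(w-x))$. Setting $D=P-F$, we have
\begin{equation}\label{psi}
\Ex[\psi\mid s,w]=D/q,\qquad\Ex[\psi^2\mid s,w]=1/q+D(1-2F)/q^2 .
\end{equation}

\emph{Expansions.} Write $f(y)=p_0+y^TQy+R(y)$ and $\tilde f(y)=p_0+|y|^2+\tilde R(y)$. Both remainders are even. By \eqref{R2}, the Hessian, gradient and value of each are bounded by $K\min(|y|,1)$ times $1$, $|y|$ and $|y|^2$ respectively. Gaussian integration by parts gives
\[
g=t\,\Ex_y\nabla\tilde f(t(y-w)),\qquad h=t\,\Ex_y\ip y{\nabla\tilde f(t(y-w))}.
\]
Since $|w|=O(\sqrt d)$, it follows that
\begin{align}
F&=p_0+\tau(d+|w|^2)+O(c\tau d), & 1/q&=1/q_0+O(c^2),\label{e1}\\
g&=-2\tau w+O(c\tau\sqrt d), & h&=2\tau d\,(1+O(c)),\label{e2}\\
P&=p_0+\tau(w-x)^TQ(w-x)+O(\omega\tau(X+d)), & P-p_0&=O(\omega^2).\label{e3}
\end{align}
In particular $F-p_0=O(c^2)$ and $D=O(\omega^2)$, because $c\le\omega$.

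We need sharper bounds in the direction of $x$. The Gaussian Poincar\'e inequality states that $\|a-\Ex a\|_{L^p}\le C_p\|\nabla a\|_{L^p}$, with $C_p$ independent of dimension~\cite{Pisier}. The function
\[
\ip gx+2\tau\ip wx=t\,\Ex_y\ip x{\nabla\tilde R(t(y-w))}
\]
is odd in $w$, and so has mean zero. Its gradient has norm at most $K\tau|x|\,t(\sqrt d+|w|)$. Similarly, the odd part of $P$ is
\[
P_{\rm odd}=-2\tau\ip w{Qx}+\tfrac12\big[R(t(w-x))-R(t(w+x))\big].
\]
The last term is odd, and its gradient has norm at most $K\tau|x|\min(t|w|+t|x|,1)$. Hence
\begin{equation}\label{e4}
\ip gx=-2\tau\ip wx+O(c\tau|x|),\qquad P_{\rm odd}=-2\tau\ip w{Qx}+O(\omega\tau|x|).
\end{equation}

\emph{The error.} The functions $F$ and $q$ are even in $w$, while $g$ is odd. By \eqref{e1} and \eqref{e4},
\[
\Ex_w\frac{D\ip gx}q=\Ex_w\frac{P_{\rm odd}\ip gx}q=\frac{4\tau^2}{q_0}\big(x^TQx+O(\omega X)\big).
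\]
By \eqref{psi} and \eqref{e2}, $\Ex[\psi^2|g|^2\mid s]=(4\tau^2d/q_0)(1+O(\omega))$. Averaging over $s$ proves \eqref{a} for $Y_0$.

\emph{The variance.} We have $h/q=(2\tau d/q_0)(1+O(c))$. Together with \eqref{e1} and \eqref{e3}, this gives
\[
\Ex_w\frac{Dh}q=\frac{2\tau^2d}{q_0}\Big(x^TQx+\operatorname{Tr}Q-2d+O(\omega(X+d))\Big).
\]
Since $\operatorname{Tr}Q\le d$ and $Z_0\le\psi h/d$, this proves \eqref{b} for $Z_0$.

For the lower bound, we instead write $D=(P-p_0)-(F-p_0)$ and obtain
\[
\Ex_w\frac{Dh}q=\frac{2\tau d}{q_0}\Big(\Ex_w[P-p_0]+O(c\omega^2+c^2)\Big).
\]
Here $P\ge p_0$ and $\tau d\ge c^2/4$. With probability at least $1/2$ we have $|w-x|\ge|x|$, so \eqref{R3} implies
\[
\Ex_{s,w}[P-p_0]\ge\min(c^2\rho,1)/(2K).
\]
Also $\omega^2\le2c^2+2\min(c^2\rho,1)$. For small $c$ we conclude that
\[
\Ex[\psi h]\ge c^4\big(C^{-1}\min(\rho,c^{-2})-C\big).
\]
Now $c^4/d$ is comparable to $\gamma d$, and $\Ex[\psi^2|g|^2]/d=O(\gamma)$. This proves \eqref{c} for $Z_0$.

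\emph{Sampling error.} Condition on $(s,w,E)$. Each attempt succeeds with probability at least $1/K$, so
\[
\Pr\big(N_a<m/(2K)\big)\le e^{-m/(8K)}.
\]
For small $c$ we have $m/(2K)\ge10$. Given $N_a=n$, the accepted samples are independent, and their density is at most $K$ times the standard Gaussian density. In particular $|\psi g|^2\le Kd$ and $1+Z_0\le K$. For $n\ge10$, the conditional means of $Z$ and $Y$ are $Z_0$ and $Y_0+d(1+Z_0)/n$. For $n<10$, both $Z$ and $Y$ vanish. Therefore
\[
\Ex Y=\Ex Y_0+O((X+d)/m),\qquad\Ex Z=\Ex Z_0+O(1/m).
\]
Since $1/m=O(c\gamma)$, these corrections are absorbed in \eqref{a}--\eqref{c}.

For $n\ge10$, the Marcinkiewicz--Zygmund inequality gives $\|\mu'-\psi g\|_{L^8}\le C\sqrt{d/n}$. The same inequality, applied to the sum in
\[
\sigma'^2=\frac{\sum_i|y_i-\psi g|^2-n|\mu'-\psi g|^2}{d(n-1)},
\]
gives $\|Z-Z_0\|_{L^4}\le C/\sqrt n$. We average over $n$ and use \eqref{e2} and $|\psi|\le K$. The result is $\|\mu'\|_{L^8}\le C\sqrt{\gamma d}$ and $\|Z\|_{L^4}\le C\sqrt\gamma$. The bound on $Y=-2\ip x{\mu'}+|\mu'|^2$ follows.

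Finally, a sample variance is the average of the sample variances of its ten-element subsamples, and $\sigma'^2$ is a further average over coordinates. By convexity and the density bound,
\[
\Ex[\sigma'^{-8}\mid N_a=n]\le K^{10}\,\Ex\big[(\chi_9^2/9)^{-4}\big]<\infty ,
\]
where $\chi_9^2$ is a chi-square variable with nine degrees of freedom. This completes \eqref{d}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Both claims are homogeneous, so take $\sigma=1$. From \eqref{a}, \eqref{b} and $Q\succeq I/K$,
\begin{equation}\label{near}
\Ex[Y+3Z]\le\gamma d(1+\rho)\Big(-\frac1{2K}+C_0\omega\Big)
\end{equation}
for a constant $C_0$. For the remaining term of $V$ we use the identity
\[
\frac{(X+Y)^2}{1+Z}-X^2=2XY-X^2Z+\frac{(Y-XZ)^2}{1+Z}.
\]
By \eqref{a}, \eqref{d} and the Cauchy--Schwarz inequality, the first and last terms on the right have expectation at most $C\gamma(X+d)^2$. Hence \eqref{c} gives
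\[
\frac1{d^2}\,\Ex\left[\frac{X'^2}{\sigma'^2}-X^2\right]\le\gamma d\Big(C(1+\rho)^2-C^{-1}\rho^2\min(\rho,c^{-2})\Big).
\]
We may assume that $C\ge1$. Let $\rho_1=C(4C+1)$ and require $c^{-2}\ge\rho_1$. The expression in parentheses is at most $-\rho^2$ when $\rho\ge\rho_1$, and it is bounded above by a constant otherwise. It is therefore at most $C_1-\rho^2$ for all $\rho$, where $C_1\ge1$ does not depend on $c$.

Set $\lambda=1/(8KC_1)$, and then require $4C_0c\le\lambda/2$. Since $\omega(1+\rho)\le4c(1+\rho^2)$, combining the last bound with \eqref{near} yields
\[
\Ex V'-V\le\gamma d\left(-\frac{1+\rho}{2K}+\frac\lambda2(1+\rho^2)+\frac1{8K}-\lambda\rho^2\right)
\le-\frac{\gamma d}{4K}(1+\rho+\lambda\rho^2).
\]
The right side equals $-\gamma_1W$.

For \eqref{timeineq}, note that for all $Z>-1$,
\[
|\sigma'^{-3}-1|\le C|Z|(1+\sigma'^{-3}),\qquad|\sigma'^{-3}-1+\tfrac32Z|\le CZ^2(1+\sigma'^{-3}).
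\]
Using \eqref{a}, \eqref{d} and then \eqref{c}, we find
\[
\Ex\big[(X+Y)\sigma'^{-3}\big]-X\le-\tfrac32X\,\Ex Z+C\gamma(X+d)
\le\gamma d^2\Big(C(1+\rho)-C^{-1}\rho\min(\rho,c^{-2})\Big).
\]
As before, for small $c$ this is at most $\gamma d^2(C_2-\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From here on constants may also depend on $c$, so that $\theta=\gamma_1/16$ is comparable to $d^{-2}$. Condition on the first $k-1$ rounds. We split round $k$ into the diffusion, the motion of $x$ and the update.

Let $X,\sigma,V,W$ denote the values after the diffusion and before $x$ moves. Then $V\le V_{k-1}+3\nu$ and $d\sigma^2\ge\nu$. Let a superscript $+$ denote values after $x$ moves. Expanding $X^+=|x_{k-1}-\mu_{k-1}+\Delta_k|^2$ and applying \eqref{drift} gives
\begin{align*}
\Ex X^+&\le X+2\sqrt{X\nu}/d+\nu\le(1+\theta)X+O(\nu),\\
\Ex(X^+)^2&\le X^2+4X^{3/2}\sqrt\nu/d+8X\nu+3\nu^2\le(1+\theta d)X^2+O(d\nu^2).
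\end{align*}
In the second line we used $4X^{3/2}\sqrt\nu/d\le\theta dX^2/2+O(X\nu)$, and then bounded the $O(X\nu)$ terms by $\theta dX^2/2+O(d\nu^2)$. Since $d\sigma^2\ge\nu$, we obtain
\[
\Ex V^+\le V+\theta W+O(\nu).
\]
In the other direction, $X\le2X^++2|\Delta_k|^2$ and $X^2\le8(X^+)^2+8|\Delta_k|^4$. Thus $W\le8\,\Ex W^++10\nu$. Lemma~\ref{lem:contract} now gives
\[
\Ex V_k\le\Ex V^+-16\theta\,\Ex W^+\le V-\theta W+O(\nu)\le(1-\theta/3)V_{k-1}+O(\nu).
\]
Iterating, $\Ex V_k\le e^{-k\theta/3}V_0+O(\nu/\theta)$. The theorem follows because $X_k\le V_k$ and $\lambda\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $a=\epsilon\sqrt{\delta/2}$, and let $N$ be the first $k$ with $V_k\le a^2$. Lemma~\ref{lem:contract} gives $\Ex V'\le(1-\gamma_1/3)V$, so $N$ is finite almost surely. By the maximal inequality for nonnegative supermartingales, $\sup_{k\ge N}V_k\le\epsilon^2$ with probability at least $1-\delta/2$.

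It remains to bound the time $T_N$ spent in the first $N$ rounds. The function $\phi(V)=(V+a^2)^{-1/2}$ is convex, decreasing and at most $1/a$. For $V\ge a^2$, Jensen's inequality gives
\[
\Ex\phi(V')\ge\phi(V)+\frac{\gamma_1V}{6(V+a^2)^{3/2}}\ge\phi(V)+\frac{\gamma_1}{18\sqrt V}.
\]
Summing up to $N$ yields
\begin{equation}\label{sumV}
\Ex\sum_{k<N}V_k^{-1/2}\le\frac{18}{\gamma_1a}.
\end{equation}

For every $\rho\ge0$ we have $1\le(\rho-C_2)+(C_2+1)\mathbf 1\{\rho\le C_2+1\}$. When $\rho\le C_2+1$, we also have $V\le Cd\sigma^2$. The evolution time in round $k+1$ is therefore at most
\[
\frac1{\sqrt d\,\sigma_k}\le\frac{\rho_k-C_2}{\sqrt d\,\sigma_k}+CV_k^{-1/2}.
\]
Sum over $k<\min(N,n)$ and take expectations. By \eqref{timeineq}, the first terms contribute at most $X_0/(\gamma d^{5/2}\sigma_0^3)$. The second terms are bounded by \eqref{sumV}. Letting $n\to\infty$, we obtain
\[
\Ex T_N\le C\left(\frac{d^2}a+\frac{X_0}{\sqrt d\,\sigma_0^3}\right).
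\]
Markov's inequality at level $\delta/2$ completes the proof, after enlarging $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ham}]
Let $\|\cdot\|_p$ denote normalized Schatten norms. We have $\tr H(y)=0$ and $\|H(y)\|_2=|y|$. Quantum hypercontractivity~\cite{MO} states that a Hermitian combination of Pauli strings of weight at most $\ell$ satisfies $\|H\|_4\le B\|H\|_2$, with $B=3^{\ell/2}$.

Put $\varphi(y)=\tr e^{-iH(y)}$ and $u=1-|\varphi|^2$, so that $f_H(y)=1/4+u(\sqrt2y)/2$. Evenness, smoothness and \eqref{R1} are immediate.

Fix a unit vector $v$, and write $G=H(v)$ and $H=H(y)$. Then
\[
\partial_v\varphi=-i\tr(Ge^{-iH}),\qquad
\partial_v^2\varphi=-\int_0^1\tr\big(Ge^{-iaH}Ge^{-i(1-a)H}\big)\,\mathrm da .
\]
Each of $|\varphi|$, $|\partial_v\varphi|$ and $|\partial_v^2\varphi|$ is at most $1$. H\"older's inequality and the bound $\|e^{-iaH}-I\|_2\le a|y|$ give
\[
|\varphi-1|\le|y|,\qquad|\partial_v\varphi|\le|y|,\qquad|\partial_v^2\varphi+1|\le B^2|y|.
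\]
Since $\partial_v^2u=-2|\partial_v\varphi|^2-2\operatorname{Re}(\bar\varphi\,\partial_v^2\varphi)$, we get $|\partial_v^2u-2|\le(4+2B^2)\min(|y|,1)$. This proves \eqref{R2}.

Let $\Omega$ be the difference of two independent, uniformly chosen eigenvalues of $H(y)$. Then $u(sy)=\Ex_\Omega[1-\cos s\Omega]$, $\Ex\Omega^2=2|y|^2$ and $\Ex\Omega^4\le8B^4|y|^4$. The Paley--Zygmund inequality gives $\Pr(|\Omega|\ge|y|)\ge1/(8B^4)$. Finally,
\[
\Ex_s[1-\cos s\Omega]\ge1-\left|\frac{\sin(\Omega/4)}{\Omega/4}\right|,
\]
and the right side is at least an absolute constant times $\min(\Omega^2,1)$. This proves \eqref{R3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a density $\pi$ on $\R^d$, let $J(\pi)=\Ex_\pi|\nabla\log\pi|^2$. We use three classical inequalities, valid for every $a\in\R^d$:
\[
\Ex_\pi|x-a|^2\ge\frac{d^2}{J(\pi)},\qquad
\Ex_\pi|x-a|^{-2}\le\frac{J(\pi)}{(d-2)^2},\qquad
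\frac1{J(\pi*\pi')}\ge\frac1{J(\pi)}+\frac1{J(\pi')}.
\]
These are the Cram\'er--Rao inequality, Hardy's inequality applied to $\sqrt\pi$, and the Blachman--Stam inequality (see~\cite{DCT} for the first and last). All the posteriors below are smooth and positive, with finite $J$.

Let $J$ and $J'$ belong to the exact posteriors just before and just after an experiment. The score of the new outcome has mean zero given $x$. With $y=t(x-x_-)$, we therefore have $\Ex J'=J+\Ex_x\,\iota(x)$, where
\[
\iota(x)=\frac{t^2|\nabla f_G(y)|^2}{f_G(y)(1-f_G(y))}\le\frac{64}3t^2|y|^2e^{-4|y|^2}
\le\min\left(\frac1{|x-x_-|^2},\frac{2t}{|x-x_-|}\right).
\]
Whatever experiment is chosen, Hardy's inequality then gives
\begin{equation}\label{J}
\Ex J'\le J/\beta,\qquad \Ex J'\le J+\frac{2t\sqrt J}{d-2}\le\left(\sqrt J+\frac t{d-2}\right)^2 .
\end{equation}

For (a), let $J_k$ be the value after round $k$, so that $J_0=d/\sigma_0^2$. The motion of $x$ replaces $J$ by at most $(1/J+\nu/d^2)^{-1}$, which is concave in $J$. By \eqref{J} and Jensen's inequality, the numbers $L_k=d^2/\Ex J_k$ satisfy $L_k\ge\beta(L_{k-1}+\nu)$. This recursion starts at $d\sigma_0^2$ and has fixed point $(d-2)^2\nu$. The claim follows because $\Ex|x_k-\hat x_k|^2\ge\Ex[d^2/J_k]\ge L_k$.

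For (b), let $T_k$ be the time used in the first $k$ rounds. By \eqref{J}, $\sqrt{J_k}+(T-T_k)/(d-2)$ is a nonnegative supermartingale. The final posterior thus has $\Ex\sqrt J\le\sqrt d/\sigma_0+T/(d-2)$. Another application of Hardy's inequality gives
\[
\Pr(|x-\hat x|\le\epsilon)\le\epsilon\,\Ex|x-\hat x|^{-1}\le\frac{\epsilon\,\Ex\sqrt J}{d-2},
\]
which is the claimed bound.
\end{proof}

\section{Sensitivity to the Evolution Time}\label{app:fail}

The failure of the original design comes from a reversal of \eqref{c}. When $t=1/\sigma$, a filter that has lost the true value continues to reduce $\log\sigma^2$ on average.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Put $z=(x-\mu)/\sigma$ and $x_-=\mu+\sigma u$, where $u\sim\NN(0,1)$. By \eqref{cos}, the outcome $\pm$ has probability $(1\pm\chi\cos(z-u))/2$. In standardized coordinates, the update returns a mean $\hat\mu$ and a variance $\hat v$ whose law, given $u$ and the outcome, does not depend on $z$. Thus $z$ is a Markov chain with
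\[
z'=(z-\hat\mu)/\sqrt{\hat v}.
\]
For fixed $m$, the joint density of the accepted samples is at most a constant times a Gaussian density. Hence all moments of $\hat\mu$, $\hat v$ and $\log\hat v$ are bounded uniformly in $z$.

\emph{Drift of the variance.} Let $a=\chi e^{-1/2}$ and $b=a^2\in[1/(4e),1/e]$. A Gaussian integral shows that the exact posterior variances are
\[
v_\pm=\frac{1\pm a\cos u-b\sin^2u}{(1\pm a\cos u)^2}\in[0.14,\,2.6].
\]
With $\zeta=b\cos^2u$, their product is $v_+v_-=n(\zeta)/(1-\zeta)^2$, where $n(\zeta)=(1-b+\zeta)^2-\zeta$.

On $[0,b]$ we have $n>0$, $n'>0$ and $n''=2$. The function $2n-n'^2$ therefore decreases on this interval, and its final value is $1-2b>0$. It follows that $\log n$, and hence $\log(v_+v_-)$, is convex in $\zeta$. The endpoint values of $\log(v_+v_-)$ are $2\log(1-b)$ and $-\log(1-b)$. Bounding it by its chord, and using $\Ex\cos^2u=(1+e^{-2})/2$, we find
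\begin{equation}\label{neg}
\Ex\log(v_+v_-)\le\frac{1-3e^{-2}}2\,\log(1-b)<-0.027 .
\end{equation}

Let $L_\pm(u)=\Ex[\log\hat v\mid u,\pm]$. Each attempt succeeds with probability at least $(1-a)/2>0.19$, so
\[
\Pr(N_a\le1\mid u,\pm)\le101\,(0.81)^{99}<10^{-6}.
\]
Since the sample variance is unbiased, Jensen's inequality gives $L_\pm\le\log v_\pm+3\cdot10^{-6}\le1$.

We also have $L_\pm\ge-10$. Indeed, the sample variance is the average of $(y_i-y_j)^2/2$ over pairs, so its expected logarithm is at least $\Ex\log((y_1-y_2)^2/2)$. The density of $y_1$, and hence that of $y_1-y_2$, is at most $2.1$. This expectation is therefore at least $-8.4-\log2$.

The functions $L_\pm$ are even, so
\[
\Ex[\log\hat v\mid z]=\Lambda+\Lambda_1\cos z,
\]
where $\Lambda=\frac12\Ex(L_++L_-)$ and $\Lambda_1=\frac\chi2\Ex[(L_+-L_-)\cos u]$. By \eqref{neg} and the bounds above, $\Lambda\le-0.01$ and $|\Lambda_1|\le6$.

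\emph{Escape.} For small $\alpha\in(0,1/12]$, define
\[
G(z)=\min(1,|z|^{-2\alpha})\,(1+\alpha\Lambda_1\cos z).
\]
The event $|\hat\mu|>\sqrt{|z|}$ has probability $o(|z|^{-2\alpha})$. Consequently, as $|z|\to\infty$,
\[
|z|^{2\alpha}\,\Ex G(z')\le\Ex\hat v^\alpha+\alpha\Lambda_1\Ex[\hat v^\alpha\cos z']+o(1).
\]
The first term equals $1+\alpha(\Lambda+\Lambda_1\cos z)+O(\alpha^2)$, uniformly in $z$.

For the second term, condition on $u$, on the outcome and on $N_a\ge2$. Then $1/\sqrt{\hat v}$ has a density, so the conditional expectation of $\hat v^\alpha e^{iz'}$ tends to zero by the Riemann--Lebesgue lemma. The outcome probabilities are at most one, and dominated convergence gives $\limsup_{|z|\to\infty}|\Ex[\hat v^\alpha\cos z']|\le2\cdot10^{-6}$. Choosing first $\alpha$ small and then $R_0\ge1$ large, we obtain
\[
\Ex G(z')\le(1-\alpha/200)\,G(z)\qquad\text{whenever }|z|>R_0 .
\]

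Thus $(1-\alpha/200)^{-k}G(z_k)$, stopped on entering $[-R_0,R_0]$, is a nonnegative supermartingale. The function $G$ is bounded below on this interval and tends to zero at infinity. So there is $R_1>R_0$ such that, starting from $|z|\ge R_1$, the chain never enters the interval with probability at least $1/2$. On that event the supermartingale converges almost surely, which forces $|z_k|$ to grow at least exponentially.

From any state with $|z|<R_1$, the event $\{\hat\mu\ge2R_1,\ \hat v\le1\}$ has probability bounded away from zero, and it leads to $|z'|\ge R_1$. By the strong Markov property, $|z_k|$ almost surely grows at least exponentially from some round onwards.

\emph{The limit.} By the Borel--Cantelli lemma, $|\hat\mu_k|\le k$ for all large $k$, so $|\hat\mu_k/z_k|$ is summable from some round onwards. Since
\[
x-\mu_{k+1}=(x-\mu_k)(1-\hat\mu_k/z_k),
\]
the error $x-\mu_k$ converges to a nonzero limit. It follows that $\sigma_k=|x-\mu_k|/|z_k|$ tends to zero exponentially fast.
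\end{proof}

\end{document}
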